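# The price of a common importance density for Sobol' indices estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Importance sampling can be tuned to the conditional second moment $\eta_u$ behind one Sobol' index. We determine how well one density can serve several indices in the reweighting framework of Boucharif, Morio and Rochet. The output is assumed square-integrable, with conditional means that do not vanish on its support, which is automatic for non-negative outputs. For efficient estimators, we construct the unique density minimising a positively weighted sum of the asymptotic variances $\sigma_u^2$. We then compute, for every family of input subsets, the exact worst-case inflation of $\sigma_u^2+\eta_u^2$ over its single-index minimum. It equals $4J-3$ for efficient estimators and $J$ non-nested subsets, and $k^2+2k-2$ for the rank estimators of $k$ first-order terms. Splitting the budget costs at most $J$ and $k$, respectively. For the rank estimator under multiplicative noise of any positive level, a quadratic worst-case loss survives every additive control variate built from the inputs.

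## 1 Introduction

Global sensitivity analysis attributes the variability of the output $Y$ of a computer code to its random inputs $\mathbf X=(X_1,\dots,X_k)$, most often through Sobol' indices [1]. The difficult term in the index of a group $u$ of inputs is $\eta_u=\mathbb E[\mathbb E[Y\mid\mathbf X_u]^2]$. It can be estimated from an ordinary input–output sample, by asymptotically efficient methods [2, 3] or, for a single input, by the rank estimator [4]. Much of the appeal of these methods is that one sample serves all the indices.

Boucharif, Morio and Rochet [5] combined them with importance sampling. They found the sampling density that minimises the asymptotic variance for a given $u$, and showed that this minimum is zero for a deterministic non-negative code. The density depends on $u$, however, so the sample is no longer shared. They left the construction of a joint optimal density as an open problem.

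For ordinary expectations, sharing is well understood. The variance is convex in the sampling density, and the equal mixture of $J$ densities multiplies each second moment by at most $J$ (see [6, 7] for mixture sampling). Two recent papers are closest to ours. Beh and Morio [8] characterise the optimal density for a vector of expectations under convex error criteria. Their theory does not cover $\eta_u$, whose variance also involves a marginal of the sampling density and is not convex in that density. Demange-Chryst and Boucharif [9] add control variates to the rank and nearest-neighbour estimators. For deterministic non-negative codes, their oracle controls give zero variance for all indices under any admissible density. Neither paper gives the joint optimum asked for in [5], and we know of no earlier lower bound on the cost of sharing in that framework.

We obtain three results, under the non-vanishing assumption stated in Section 2.

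First, we construct the joint optimal density for efficient estimators, as the limit of an explicit monotone iteration.

Second, we find exactly which guarantees a common density can offer for all models, for any family of subsets. For every family of at least two subsets, there are models on which every common density does worse, for some index, than splitting the budget. In terms of $\sigma_u^2+\eta_u^2$, the worst case exceeds the guarantee of splitting by a factor approaching four for efficient estimators, and of order $k$ for the rank estimator.

Third, we show that input-based control variates do not remove this loss for the rank estimator when the output carries multiplicative noise. The worst-case variance ratio then exceeds $k(k+1)/2$ at every positive noise level, whereas splitting gives $k$.

The lower bounds concern the estimators just named, and allow the density to depend on the model in any way. Their proof adapts an idea from the game of googol, in which numbers are drawn so that their values reveal almost nothing about which is the largest [10, 11]. Additive secret sharing [12] then turns such numbers into a model with independent inputs.

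Section 2 fixes the notation and recalls the results of [5]. Section 3 contains the theorems and the construction, Section 4 treats a sum of lognormal variables, and Section 5 discusses limitations. The longer proofs are in the appendices.

## 2 Main notation

#### Sobol' indices

Let $\mathbf X$ have density $p$ on $\mathbb R^k$, with possibly dependent components. Let $Y=f(\mathbf X,\mathbf W)$, where $\mathbf W$ is independent of $\mathbf X$ and $0<\mathbb E_p[Y^2]<\infty$. We fix a family $\mathcal U$ of $J$ distinct non-empty subsets of $\{1,\dots,k\}$. The letters $u,v,t$ always denote members of $\mathcal U$. Put

$$
m_u=\mathbb E_p[Y\mid\mathbf X_u],\qquad \eta_u=\mathbb E_p[m_u^2],\qquad S_u=\frac{\eta_u-(\mathbb E_pY)^2}{\mathrm{Var}_p(Y)},
$$

and let $\phi^2(\mathbf x)=\mathbb E[Y^2\mid\mathbf X=\mathbf x]$ and $\bar\phi_u=\mathbb E_p[\phi\mid\mathbf X_u]$. Note that $|m_u|\le\bar\phi_u$.

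Throughout, every *model* is assumed to satisfy $m_u\neq0$ almost everywhere on $D=\{p\phi>0\}$, for each $u$. This holds whenever $Y\ge0$.

#### Importance sampling

A density $q$ is *admissible* if $q>0$ almost everywhere on $D$. All infima over $q$ are taken over admissible densities. For an integrable function $h$, we write $h_u=\int h\,d\mathbf x_{-u}$ for its marginal. Ratios with a vanishing numerator are set to zero.

Let $w_u=p_u/q_u$ and $w_{-u|u}=p_{-u|u}/q_{-u|u}$. The reweighted output of [5] is $Z_u=\sqrt{w_u}\,w_{-u|u}\,Y$, taken to be zero outside $D$. It satisfies

$$
\mathbb E_q[Z_u\mid\mathbf X_u]=\sqrt{w_u}\,m_u,\qquad \mathrm{Var}_q(Z_u\mid\mathbf X_u)=w_u\nu_{q,u},
$$

where $\nu_{q,u}=\mathbb E_p[w_{-u|u}\phi^2\mid\mathbf X_u]-m_u^2$. Thus $\eta_u$ can be estimated from an i.i.d. sample of $(\mathbf X_u,Z_u)$ under $q$. By [5, Proposition 3.2 and Appendix B], the asymptotic variance $\sigma_u^2(q)$ is given by

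$$
\Sigma_u(q):=\sigma_u^2(q)+\eta_u^2=\mathbb E_p\big[w_u\,(m_u^4+4m_u^2\nu_{q,u}+\gamma\,\nu_{q,u}^2)\big]. \tag{1}
$$

Here $\gamma=0$ for efficient estimators, and $\gamma=1$ for the rank estimator, which requires $|u|=1$. The underlying limit theorems need regularity conditions. We take (1) as the definition of $\sigma^2_u(q)\in[0,\infty]$ for every admissible $q$, so our lower bounds hold in particular wherever those theorems apply.

Let $\nu_u^*=\bar\phi_u^2-m_u^2$ and $H_u=m_u^4+4m_u^2\nu_u^*+\gamma(\nu_u^*)^2$. By [5, Section 3.3 and Appendix B], the minimum of $\Sigma_u$ and the minimising density are

$$
\Sigma_u^*=\big(\mathbb E_p\sqrt{H_u}\big)^2,\qquad Q^u=p\,\phi\;\frac{\sqrt{H_u}}{\bar\phi_u\sqrt{\Sigma_u^*}}. \tag{2}
$$

The superscript names the target index, so $Q^t_u$ is the $\mathbf x_u$-marginal of $Q^t$.

We assess a common density by the ratios

$$
R_u(q)=\Sigma_u(q)/\Sigma_u^*\ \ge 1 .
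$$

If $Y=f(\mathbf X)\ge0$, then $Q^u=pfm_u/\eta_u$ and $\Sigma^*_u=\eta_u^2$. In that case $R_u(q)-1$ is the squared coefficient of variation used in [5].

The benchmark is *splitting*, in which each index receives a fraction $1/J$ of the runs, drawn from its own $Q^u$. This multiplies each optimal variance by $J$, which corresponds to a ratio of at most $J$.

## 3 Main results

### 3.1 Joint optimal distribution

Let $\gamma=0$. Given weights $\lambda_u>0$, minimising $\sum_u\lambda_u\sigma_u^2(q)$ amounts to minimising $L(q)=\sum_u\lambda_u\Sigma_u(q)$. When it is finite, (1) can be written

$$
\Sigma_u(q)=4\int\frac{(p\phi m_u)^2}{q}\,d\mathbf x-3\int\frac{(p_um_u^2)^2}{q_u}\,d\mathbf x_u. \tag{3}
$$

This functional need not be convex. Take $Y=\mathbf 1\{X_2\le1/2\}$ with uniform inputs on the unit square, and $u=\{1\}$. Moving mass within the upper half of the square leaves the first term unchanged, while the second, with its sign, is strictly concave in $q_u$.

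The problem can nevertheless be solved globally. Define

$$
a=2p\phi\Big(\sum_u\lambda_um_u^2\Big)^{1/2},\qquad C_h=3\sum_u\lambda_u\Big(\frac{p_um_u^2}{h_u}\Big)^2,\qquad \mathcal Th=\frac{a}{\sqrt{1+C_h}} .
$$

**Theorem 3.1.** *Let $\gamma=0$. The iterates $h^{(\ell)}=\mathcal T^\ell a$ decrease to a function $h$ that is positive almost everywhere on $D$. Set $c_\lambda=\int h$ and $q^\lambda=h/c_\lambda$. Then $L(q^\lambda)=c_\lambda^2$, and every admissible $q$ satisfies*

$$
L(q)\ \ge\ c_\lambda^2\int\frac{(q^\lambda)^2}{q}. \tag{4}
$$

*Hence $q^\lambda$ is the unique minimiser of $L$. With $w_u=p_u/q^\lambda_u$, it solves*

$$
q^\lambda=2p\phi\left(\frac{\sum_u\lambda_um_u^2}{c_\lambda^2+3\sum_u\lambda_uw_u^2m_u^4}\right)^{1/2}. \tag{5}
$$

*If moreover $0<M_-\le\sum_u\lambda_um_u^2\le M_+$ on $D$, then, almost everywhere on $D$,*

$$
1-\Big(1-\frac{M_-}{4M_+}\Big)^{\ell+1}\le\Big(\frac{h}{h^{(\ell)}}\Big)^2\le1 .
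$$

For $J=1$, equation (5) gives back (2). The same constants $c_\lambda$ also determine the best ratio that can be reached for all indices of a given model.

**Corollary 3.2.** *For $\gamma=0$ and every model,*

$$
\inf_q\max_uR_u(q)=\sup\Big\{c_\lambda^2:\ \lambda_u>0,\ \sum_u\lambda_u\Sigma_u^*=1\Big\}.
$$

Both statements are proved in Appendix A.

### 3.2 Worst-case variance under a common distribution

Let $\Delta$ be the set of probability vectors $(\alpha_u)_{u\in\mathcal U}$ with positive entries. For $\alpha\in\Delta$, put

$$
\beta_u=\sum_{v\not\subseteq u}\alpha_v .
$$

For $x>0$ and $y\ge0$, define

$$
F_{A,B}(x,y)=\frac{1+A\,y/x+B\,(y/x)^2}{x+y}.
$$

In particular, $F_{4,0}(x,y)=4/x-3/(x+y)$.

**Theorem 3.3.** *Let $\gamma\in\{0,1\}$ and let $(r_u)_{u\in\mathcal U}$ be real numbers. The following are equivalent.*

*(a) Every model has an admissible $q$ with $R_u(q)\le r_u$ for all $u$.*

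*(b) Such a $q$ exists for every model with independent uniform inputs and $Y=f(\mathbf X)$, where $f$ is a polynomial that is positive on $[0,1]^k$.*

*(c) There is $\alpha\in\Delta$ such that $F_{4,\gamma}(\alpha_u,\beta_u)\le r_u$ for all $u$.*

*Under (c), the mixture $q=\sum_u\alpha_uQ^u$ satisfies (a).*

The implication (a)⇒(b) is immediate, and (b)⇒(c) is the subject of Section 3.3.

*Proof that (c) implies (a).* Fix $u$. Let $q^{\rm in}$ be the $\mathbf x_u$-marginal of $\sum_{v\subseteq u}\alpha_vQ^v$, and $q^{\rm out}$ that of the rest of the mixture. We work on $\{Q^u_u>0\}$, outside which the integrand of (1) vanishes, and put $e=q^{\rm out}/q^{\rm in}$.

By (2), each $Q^v$ with $v\subseteq u$ is $p\phi$ times a function of $\mathbf x_u$. These components therefore share the conditional density $p_{-u|u}\phi/\bar\phi_u$. It follows that

$$
q_{-u|u}\ge\frac1{1+e}\,\frac{p_{-u|u}\,\phi}{\bar\phi_u},\qquad\text{so}\qquad 0\le\nu_{q,u}\le\nu_u^*+e\,\bar\phi_u^2 .
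$$

Since $\bar\phi_u^2=m_u^2+\nu_u^*$ and $\gamma\in\{0,1\}$, expanding gives $\bar\phi_u^2(4m_u^2+2\gamma\nu^*_u)\le4H_u$ and $\gamma\bar\phi_u^4\le\gamma H_u$. Hence

$$
m_u^4+4m_u^2\nu_{q,u}+\gamma\nu_{q,u}^2\le(1+4e+\gamma e^2)H_u .
$$

As $p_u^2H_u=\Sigma_u^*(Q^u_u)^2$, we obtain

$$
R_u(q)\le\int(Q^u_u)^2\,F_{4,\gamma}(q^{\rm in},q^{\rm out})\,d\mathbf x_u .
$$

By its definition, $F_{4,\gamma}(x,y)$ is homogeneous of degree $-1$ and decreasing in $x$. It is concave and increasing in $y$, because

$$
F_{4,\gamma}(x,y)=\frac{4-\gamma}{x}+\frac{\gamma y}{x^2}-\frac{3-\gamma}{x+y}.
$$

Now $q^{\rm in}\ge\alpha_uQ^u_u$ and $\int q^{\rm out}=\beta_u$. Jensen's inequality yields

$$
R_u(q)\le\int Q^u_u\,F_{4,\gamma}\big(\alpha_u,\,q^{\rm out}/Q^u_u\big)\,d\mathbf x_u\le F_{4,\gamma}(\alpha_u,\beta_u).\qquad\square
$$

Define the *price of a common density* as

$$
\kappa_\gamma(\mathcal U)=\sup_{\text{models}}\ \inf_q\ \max_uR_u(q).
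$$

**Corollary 3.4.** *For $\gamma\in\{0,1\}$,*

$$
\kappa_\gamma(\mathcal U)=\min_{\alpha\in\Delta}\max_uF_{4,\gamma}(\alpha_u,\beta_u),
$$

*and the supremum may be restricted to the models in (b). In particular:*

*(i) If no member of $\mathcal U$ contains another, then $\kappa_0=4J-3$.*

*(ii) For the $k$ singletons, $\kappa_1=k^2+2k-2$.*

*(iii) For every family, $4J-12\log(1+J/3)\le\kappa_0\le4J-3$, and $\kappa_0>J$ if $J\ge2$.*

*Proof.* The formula follows from Theorem 3.3 with equal $r_u$. The minimum is attained because $F_{4,\gamma}(x,y)\ge1/x$.

Without nesting, $\beta_u=1-\alpha_u$. Equal weights are then optimal and give $1+4(J-1)+\gamma(J-1)^2$. This proves (i) and (ii).

Equal weights also give the upper bound in (iii). For the lower bounds, take an optimal $\alpha$, so that every $\alpha_u\ge1/\kappa_0$. List the subsets as $u_1,\dots,u_J$ by non-increasing size. None of $u_1,\dots,u_{i-1}$ is contained in $u_i$, so $\alpha_{u_i}+\beta_{u_i}\ge i/\kappa_0$. Therefore $4/\alpha_{u_i}\le\kappa_0(1+3/i)$. Since the weights sum to one,

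$$
\kappa_0\ge\sum_{i=1}^J\frac{4i}{i+3}=4J-\sum_{i=1}^J\frac{12}{i+3},
$$

which implies both lower bounds. $\square$

Part (i) covers the first-order indices, and also the total indices, which use the complements of singletons. For the family of all non-empty subsets, (iii) gives $\kappa_0=2^{k+2}-O(k)$.

### 3.3 Extremal models: sequential construction

Let $f\ge0$ and $Q^u=pfm_u/\eta_u$. For an admissible $q$, set

$$
g_u=\frac{Q^u}{q},\qquad\omega_u=\frac{Q^u_u}{q_u}=\mathbb E_q[g_u\mid\mathbf X_u],\qquad V_u=\mathrm{Var}_q(g_u\mid\mathbf X_u),
$$

and

$$
\Phi_u^{A,B}(q)=\mathbb E_q\Big[\omega_u^2+A\,V_u+B\,\frac{V_u^2}{\omega_u^2}\Big].
$$

For $Y=f(\mathbf X)$ we have $Z_u=\sqrt{\eta_u}\,g_u/\sqrt{\omega_u}$. Thus $w_um_u^2=\eta_u\omega_u$ and $w_u\nu_{q,u}=\eta_uV_u/\omega_u$, and (1) becomes

$$
R_u(q)=\Phi_u^{4,\gamma}(q). \tag{6}
$$

Call a sequence of such pairs $(p,f)$, indexed by $N$, *masked* if, as $N\to\infty$,

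$$
\int\min(Q^t,Q^u)\to0\quad(t\ne u),\qquad\qquad\int|Q^t_u-Q^u_u|\to0\quad(t\not\subseteq u). \tag{7}
$$

The optimal densities are then nearly disjoint, yet $\mathbf X_u$ cannot distinguish $Q^u$ from $Q^t$ when $t\not\subseteq u$. To see the effect, consider singletons under the equal mixture. Only one point in $k$ is useful for a given index, and these points are scattered among the others along the axis of that input. The rank estimator needs two useful neighbours, which happens with probability about $k^{-2}$.

The next lemma, proved in Appendix B, shows that no other density avoids this loss.

**Lemma 3.5.** *Let $B\ge0$, $A\ge1+B$, and let $(r_u)$ be real numbers. Suppose that each member of a masked sequence has an admissible $q$ with $\Phi_u^{A,B}(q)\le r_u$ for all $u$. Then there is $\alpha\in\Delta$ with $F_{A,B}(\alpha_u,\beta_u)\le r_u$ for all $u$.*

**Lemma 3.6.** *Every family $\mathcal U$ has a masked sequence in which $p$ is uniform on $[0,1]^k$ and each $f$ is a positive polynomial.*

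Together with (6), these lemmas give (b)⇒(c) and complete the proof of Theorem 3.3. We prove Lemma 3.6 in two steps. For a vector $\xi=(\xi_v)_{v\in\mathcal U}$, write $\xi_{[u]}=(\xi_v)_{v\subseteq u}$.

#### First step: hiding the largest coordinate

Let $N\ge2$. Take $T$ uniform on $\{1,\dots,N^k\}$ and $K_v$ uniform on $\{1,\dots,N^{k-|v|}\}$, all independent. Let $P^t$ be the law of the vector defined by

$$
\xi_t=T,\qquad\xi_v=T-K_v\quad(v\ne t).
$$

Its coordinates lie in $\Xi=\{-N^k,\dots,N^k\}$, and $\xi_t$ is the strict maximum.

We claim that

$$
d_{\rm TV}\big(\text{law of }\xi_{[u]}\text{ under }P^t,\ \text{law of }\xi_{[u]}\text{ under }P^u\big)\le J/N\qquad(t\not\subseteq u). \tag{8}
$$

Under $P^t$, condition on $K_u$, and put $T'=T-K_u$ and $K_v'=K_v-K_u$ for $v\subsetneq u$. Then $\xi_u=T'$ and $\xi_v=T'-K_v'$, which are the formulas defining $P^u$. There are at most $J$ primed variables, and they are conditionally independent. Each is the corresponding uniform variable shifted by at most a fraction $1/N$ of its range. This proves (8).

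Now define $\pi(\xi)=\sum_tP^t(\xi)N^{-\xi_t}$ on $\Xi^{\mathcal U}$. Then

$$
\pi(\xi)N^{\xi_u}=P^u(\xi)+\sum_{t\neq u}P^t(\xi)\,N^{\xi_u-\xi_t},
$$

and the last sum has total mass at most $J/N$. Hence the probability law $\widetilde P^u$ proportional to $\pi(\xi)N^{\xi_u}$ satisfies

$$
d_{\rm TV}(\widetilde P^u,P^u)\le J/N. \tag{9}
$$

#### Second step: realisation with independent inputs

Split the binary digits of each $X_j$ to obtain independent uniform variables $X_{j,v}$, one for each $v\ni j$. Let

$$
U_v=\sum_{j\in v}X_{j,v}\pmod 1 .
$$

The $U_v$ are independent and uniform. Given $\mathbf X_u$, those with $v\subseteq u$ are known. The others remain independent and uniform, since each contains its own unobserved summand.

The integer and fractional parts of $|\Xi|U_v-N^k$ are independent. Call them $\xi_v$ and $\zeta_v$; they are uniform on $\Xi$ and on $[0,1)$. Let $\bar\pi_u=\mathbb E_p[\pi(\xi)\mid\xi_{[u]}]$.

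By induction on $|u|$, define functions $s_u$ of $\xi_{[u]}$ by

$$
s_u=\frac{\varepsilon_u\,\bar\pi_u\,N^{-\xi_u}}{\prod_{v\subsetneq u}s_v}\quad\text{if }\bar\pi_u>0,\qquad s_u=1\quad\text{otherwise}.
$$

Since $\Xi$ is finite, the constant $\varepsilon_u>0$ can be chosen so that $0<s_u\le1$. Set

$$
I_v=\frac{\mathbf 1\{\zeta_v<s_v\}}{s_v},\qquad f=\pi(\xi)\prod_vI_v .
$$

Given $\xi$, the factors $I_v$ are independent with mean one. Hence $m_u=\bar\pi_u\prod_{v\subseteq u}I_v$, and on $\{f>0\}$ this equals $N^{\xi_u}/\varepsilon_u$. So $Q^u$ is proportional to $fN^{\xi_u}$, and $\xi$ has law $\widetilde P^u$ under $Q^u$. The laws $P^u$ have disjoint supports, so (9) gives the first condition in (7).

The same integration gives $Q^t_u=\psi_{t,u}(\xi_{[u]})\prod_{v\subseteq u}I_v$. Here $\psi_{t,u}$ is the density of $\xi_{[u]}$ under $\widetilde P^t$ with respect to the uniform law. For $t\not\subseteq u$, (8) and (9) then give

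$$
\int|Q_u^t-Q_u^u|=\mathbb E_p|\psi_{t,u}-\psi_{u,u}|\le6J/N ,
$$

which is the second condition.

Finally, the map $f\mapsto fm_u/\eta_u$ is continuous from $L^2$ to $L^1$ at every non-zero $f\ge0$. Positive polynomials are dense among the non-negative functions of $L^2([0,1]^k)$. We may therefore replace $f$ by one of them while moving each $Q^u$ by at most $1/N$ in $L^1$. This preserves (7). $\square$

### 3.4 The rank estimator with control variates

Let $k\ge2$ and let $\mathcal U$ consist of the singletons. Fix $\tau>0$ and a centred variable $W$ of unit variance, and consider the models

$$
Y=f(\mathbf X)\,(1+\tau W),\qquad f\ge0. \tag{10}
$$

The g-function with one uncontrolled input, studied in [5, Section 4.1], has this form. After sorting an i.i.d. sample of size $n$ by its $j$th input, the rank estimator is

$$
\widehat\eta_j=\frac1{n-1}\sum_{i=1}^{n-1}Z_j^{(i)}Z_j^{(i+1)} .
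$$

By (2), its optimal density is still $Q^j=pfm_j/\eta_j$, and its optimal asymptotic variance is $(4\tau^2+\tau^4)\eta_j^2$.

We allow the addition of any measurable function $\Gamma$ of all the sampled inputs, which may depend on $q$, on $n$ and on the true model. This includes the correction of [9, Eq. (17)] for any fixed control density and coefficient. Define

$$
M_j(q)=\liminf_{n\to\infty}\ \inf_\Gamma\ \frac{n\,\mathbb E_q\big[(\widehat\eta_j+\Gamma(\mathbf X^{(1)},\dots,\mathbf X^{(n)})-\eta_j)^2\big]}{(4\tau^2+\tau^4)\,\eta_j^2}.
$$

This ratio compares the actual mean squared error with the single-index optimum. Splitting the budget achieves the value $k$ without any control variate.

**Theorem 3.7.** *Let $\rho=(2+\tau^2)/(4+\tau^2)$. Over the models (10),*

$$
\sup_{p,f}\ \inf_q\ \max_jM_j(q)=\rho k^2+(1-\rho)k\ >\ \frac{k(k+1)}2 .
$$

*The supremum is unchanged if the inputs are independent and uniform and $f$ is a positive polynomial.*

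Appendix C contains the proof, which needs no regularity of $q$. The theorem is consistent with [9], where the code is deterministic. It shows that, at any positive level of multiplicative noise, oracle controls leave the shared rank estimator more than $(k+1)/2$ times worse than splitting on some models.

## 4 Analytical illustration

When the inputs may be dependent, a familiar model is already extremal. Let $k\ge2$, let $\mathbf X$ be centred Gaussian with variances $N^3$ and covariances $N^3-N$, and let

$$
Y=e^{X_1}+\dots+e^{X_k}.
$$

**Proposition 4.1.** *As $N\to\infty$, these models form a masked sequence for the singletons, and $S_j\to1/k$ for each $j$. Each $\eta_j$ has a zero-variance density, but*

$$
\inf_q\max_j\frac{\sigma_j^2(q)}{\eta_j^2}\longrightarrow\begin{cases}4(k-1)&\text{for efficient estimators,}\\ (k-1)(k+3)&\text{for the rank estimator.}\end{cases}
$$

*Proof.* Rescale the output so that $f=\sum_ie_i$, where $e_i=\exp(X_i-N^3)$. For $i\ne j$, Gaussian integration gives

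$$
\mathbb E_p[e_i]=e^{-N^3/2},\qquad\mathbb E_p[e_i^2]=1,\qquad\mathbb E_p[e_ie_j]=e^{-N},
$$

$$
\mathbb E_p\big[\mathbb E_p[e_i\mid X_j]^2\big]=e^{-\mathrm{Var}(X_i\mid X_j)}\le e^{-N}.
$$

Hence $m_j-e_j\to0$ in $L^2(p)$, $\eta_j\to1$ and $\mathrm{Var}_p(f)\to k$. So $S_j\to1/k$.

Since $f\ge e_j$ and $m_j\ge e_j$, we have $Q^j\ge pe_j^2/\eta_j$. Thus $\int|Q^j-pe_j^2|\to0$, and it suffices to check (7) for the densities $pe_j^2$.

First, $\int\min(pe_i^2,pe_j^2)\le\mathbb E_p[e_ie_j]\to0$. Second, $X_j$ is Gaussian with variance $N^3$ under both densities. Its mean is $2N^3$ under $pe_j^2$ and $2N^3-2N$ under $pe_i^2$. The gap is $2N^{-1/2}$ standard deviations, so the two marginals merge in $L^1$.

The limits follow from Corollary 3.4 for the upper bound, and from (6) and Lemma 3.5, applied to subsequences, for the lower bound. $\square$

With ten inputs, the squared coefficient of variation therefore goes from $0$ with separate samples to limits of $36$ and $117$ with the best common one.

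## 5 Conclusion

For efficient estimators, the joint optimal density sought in [5] exists, is unique, and is reached by a monotone iteration. The worst-case performance of a common density depends only on the inclusions between the subsets considered. It can be worse than sampling separately for each index. For the rank estimator its worst-case cost is quadratic in the number of inputs, and under multiplicative noise this remains true with oracle control variates.

These results have three limitations. As in [5], they concern $\eta_u$ rather than the ratio $S_u$. The upper bounds use densities that depend on the model, and the cost of learning them is not counted. Finally, the constants are worst-case values for the estimators specified above, so they do not rule out gains from sharing on a particular model or with other estimators. In the efficient case, Corollary 3.2 gives the exact value for each model.

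## Appendix A. Proofs of Theorem 3.1 and Corollary 3.2

**Preliminary bounds.** Let $h\ge0$ be integrable and positive on $D$. The Cauchy–Schwarz inequality and $|m_u|\le\bar\phi_u$ give

$$
\frac{(p_um_u^2)^2}{h_u}\le\frac{(p_u\bar\phi_um_u)^2}{h_u}\le\int\frac{(p\phi m_u)^2}{h}\,d\mathbf x_{-u}.
$$

We extend $\Sigma_u$ and $L$ to such $h$ by (3), with the value $+\infty$ when the first integral diverges. This agrees with (1) on densities and is homogeneous of degree $-1$. Moreover,

$$
\frac14\int\frac{a^2}h\le L(h)\le\int\frac{a^2}h,\qquad\text{and}\qquad L(h)=\int\frac{a^2}h-\int hC_h\quad\text{when finite}. \tag{11}
$$

The function $a$ is integrable because $Y$ is square-integrable. It is positive almost everywhere on $D$ and zero elsewhere.

**Existence.** The map $\mathcal T$ preserves order and $\mathcal Ta\le a$, so the iterates decrease. We must show that they do not collapse to zero.

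Suppose $L(h)<\infty$ and put $h'=\mathcal Th$. Then

$$
\int\frac{a^2}{h'}+\int h'(1+C_h)=2\int a\sqrt{1+C_h}\le\int\frac{a^2}h+\int h(1+C_h)<\infty .
$$

The inequality $1/h_u'\ge2/h_u-h_u'/h_u^2$ gives

$$
\int h'C_{h'}\ge2\int hC_h-\int h'C_h .
$$

Combining these two inequalities with (11),

$$
L(h')+\int h'\le L(h)+\int h .
$$

Starting from $L(a)\le\int a$, we get $\int a^2/h^{(\ell)}\le4L(h^{(\ell)})\le8\int a$ for all $\ell$. By monotone convergence, the limit $h$ satisfies $\int a^2/h<\infty$. It is therefore positive almost everywhere on $D$.

By dominated convergence the marginals converge too, so $h=\mathcal Th$, that is, $a^2=h^2(1+C_h)$. This is (5). By (11), $L(h)=\int h=c_\lambda$, and so $L(q^\lambda)=c_\lambda^2$.

**Optimality.** Let $L(q)<\infty$. The Cauchy–Schwarz inequality gives

$$
\frac1{q_u}\le\frac1{h_u^2}\int\frac{h^2}q\,d\mathbf x_{-u}\qquad\text{on }\{h_u>0\}.
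$$

Multiply by $3\lambda_u(p_um_u^2)^2$, integrate, and sum over $u$. This yields $\int qC_q\le\int h^2C_h/q$. Hence

$$
L(q)\ge\int\frac{a^2-h^2C_h}{q}=\int\frac{h^2}q,
$$

which is (4). Finally, $\int(q^\lambda)^2/q\ge1$, with equality only if $q=q^\lambda$ almost everywhere.

**Rate.** Let $\underline h=\sqrt{M_-}\,p\phi$. Then $\underline h^2\le a^2/4$, and

$$
\underline h^2C_{\underline h}=3p^2\phi^2\sum_u\lambda_u\frac{m_u^4}{\bar\phi_u^2}\le\frac34a^2 .
$$

So $\underline h\le\mathcal T\underline h$ and $\underline h\le a$, which imply $\underline h\le h$. With $\delta=M_-/(4M_+)$, it follows that $1/(1+C_h)=h^2/a^2\ge\delta$ on $D$. This is the claim for $\ell=0$.

If $(h/h^{(\ell)})^2\ge\theta$ on $D$ for a constant $\theta\in(0,1]$, then $C_{h^{(\ell)}}\ge\theta C_h$. Therefore

$$
\Big(\frac h{h^{(\ell+1)}}\Big)^2\ge\frac{1+\theta C_h}{1+C_h}\ge\theta+(1-\theta)\delta ,
$$

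and the claim follows by induction. $\square$

**Proof of Corollary 3.2.** Take admissible $q,q'$ for which all the $\Sigma_u$ are finite, and $0<\theta<1$. Let $h=(\theta/q+(1-\theta)/q')^{-1}$, with $h=0$ where $qq'=0$. The harmonic mean is concave and homogeneous of degree one. Hence

$$
\int h\le1\qquad\text{and}\qquad\frac1{h_u}\ge\frac\theta{q_u}+\frac{1-\theta}{q'_u}.
$$

By (3),

$$
\Sigma_u\Big(h\Big/\!\int h\Big)\le\Sigma_u(h)\le\theta\,\Sigma_u(q)+(1-\theta)\,\Sigma_u(q').
$$

So the set of real vectors that dominate $(R_u(q))_u$ for some $q$ is convex. It is non-empty by Theorem 3.1.

Let $r^*=\inf_q\max_uR_u(q)$, and separate this set from the open convex set $\{r:\max_ur_u<r^*\}$. We obtain a probability vector $\mu$ such that $\sum_u\mu_uR_u(q)\ge r^*$ whenever all the ratios are finite. The weights $\lambda_u=((1-\epsilon)\mu_u+\epsilon/J)/\Sigma_u^*$ then give $c_\lambda^2\ge(1-\epsilon)r^*$.

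Conversely, if $\sum_u\lambda_u\Sigma^*_u=1$, then $c_\lambda^2\le L(q)\le\max_uR_u(q)$ for every $q$. $\square$

## Appendix B. Proof of Lemma 3.5

**Passage to the limit.** Since $A\ge1$, we have $\mathbb E_q[\omega_u^2]\le\mathbb E_q[g_u^2]\le r_u$. Along a subsequence, the vector $(g_u,\omega_u)_{u}$ under $q$ therefore converges in law to a non-negative square-integrable vector $(G_u,\Omega_u)_u$. By uniform integrability, expectations of continuous functions of at most linear growth also converge.

In particular, $\mathbb E[G_u]=1$. Since $\mathbb E_q[\min(g_t,g_u)]=\int\min(Q^t,Q^u)$, the first condition in (7) gives $G_tG_u=0$ almost surely for $t\ne u$.

For bounded continuous $\chi$,

$$
\mathbb E_q[(g_t-\omega_u)\chi(\omega_u)]=\int(Q_u^t-Q_u^u)\,\chi(\omega_u)\,d\mathbf x_u .
$$

Let $\mathcal I_u=\{u\}\cup\{t:t\not\subseteq u\}$. The second condition in (7) then gives

$$
\mathbb E[G_t\mid\Omega_u]=\Omega_u\qquad(t\in\mathcal I_u). \tag{12}
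$$

**Choice of the weights.** Put $a_t=1/\mathbb E[G_t^2]>0$. By the Cauchy–Schwarz inequality, $a_t\le\mathbb P(G_t>0)$. These events are disjoint, so $\sum_ta_t\le1$.

Let $b_u=\sum_{t\not\subseteq u}a_t$. By (12), $\Omega_u$ is a conditional expectation of $\sum_{t\in\mathcal I_u}a_tG_t/(a_u+b_u)$. The $G_t$ are orthogonal, so

$$
\mathbb E[\Omega_u^2]\le\frac{\sum_{t\in\mathcal I_u}a_t^2\,\mathbb E[G_t^2]}{(a_u+b_u)^2}=\frac1{a_u+b_u}. \tag{13}
$$

**The lower bound.** Fix $u$, and write $x=\mathbb E[G_u^2]=1/a_u$ and $y=\mathbb E[\Omega_u^2]\ge1$. By (12), $\mathbb E[(G_u-\Omega_u)^2]=x-y$.

For $\theta\ge0$ we have $V_u^2/\omega_u^2\ge2\theta V_u-\theta^2\omega_u^2$. This also holds where $\omega_u=0$, since $V_u=0$ there. For continuous, compactly supported $\chi$ with values in $[0,1]$, it follows that

$$
r_u\ge\mathbb E_q\Big[\chi(\omega_u)\big\{(1-B\theta^2)\,\omega_u^2+(A+2B\theta)(g_u-\omega_u)^2\big\}\Big].
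$$

The integrand is a continuous function of $(g_u,\omega_u)$ that is bounded below. By the portmanteau theorem, the inequality passes to $(G_u,\Omega_u)$. Let $\chi$ increase to $1$, using dominated convergence, and take $\theta=(x-y)/y$. We obtain

$$
r_u\ge y+A(x-y)+B\frac{(x-y)^2}{y}=B\frac{x^2}y+(A-2B)x-(A-1-B)y .
$$

The right-hand side is non-increasing in $y$. By (13) we may replace $y$ with $1/(a_u+b_u)$, which gives $r_u\ge F_{A,B}(a_u,b_u)$.

Set $\alpha_u=a_u/\sum_ta_t$. Since $F_{A,B}$ is positive and homogeneous of degree $-1$, and $\sum_ta_t\le1$, we conclude that $F_{A,B}(\alpha_u,\beta_u)\le r_u$. $\square$

## Appendix C. Proof of Theorem 3.7

**The best control.** The infimum over $\Gamma$ of the mean squared error is the expected conditional variance of $\widehat\eta_j$ given all the inputs. In the sorted sample, write $Z_j^{(i)}=z_i(1+\tau W_i)$. Here $z_i$ is the value of $\sqrt{\eta_j}\,g_j/\sqrt{\omega_j}$ at the $i$th point.

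Given the inputs, the variables $W_i$ and $W_iW_{i+1}$ form an orthonormal family of centred variables. With $z_0=z_{n+1}=0$, the conditional variance of $(n-1)\widehat\eta_j$ is therefore

$$
\tau^2\sum_iz_i^2(z_{i-1}+z_{i+1})^2+\tau^4\sum_iz_i^2z_{i+1}^2=(2\tau^2+\tau^4)\sum_iz_i^2z_{i+1}^2+2\tau^2\sum_iz_{i-1}z_i^2z_{i+1}. \tag{14}
$$

Let $T_1<\dots<T_n$ be the sorted values of the $j$th input. Given these values, the $z_i$ are independent. Their means are $\sqrt{\eta_j\omega_j(T_i)}$ and their second moments are $\eta_jd_j(T_i)$, where

$$
d_j=\frac{\mathbb E_q[g_j^2\mid X_j]}{\omega_j}=\omega_j+\frac{V_j}{\omega_j}.
$$

**Sums over neighbours.** For bounded measurable $\psi_1,\psi_2,\psi_3$,

$$
\frac1n\sum_{i=2}^{n-1}\mathbb E_q\big[\psi_1(T_{i-1})\psi_2(T_i)\psi_3(T_{i+1})\big]\longrightarrow\mathbb E_q\big[(\psi_1\psi_2\psi_3)(X_j)\big]. \tag{15}
$$

Indeed, for step functions with finitely many jumps, all but a bounded number of the products equal $(\psi_1\psi_2\psi_3)(T_i)$. In general, approximate each function in $L^1(q_j)$ by a step function with the same bound. This changes both sides by at most a constant times the approximation error, uniformly in $n$.

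For functions with values in $[0,\infty]$, truncation shows that the lower limit in (15) is at least the right-hand side. Applying this to (14) gives

$$
M_j(q)\ge\rho\,\mathbb E_q[d_j^2]+(1-\rho)\,\mathbb E_q[\omega_jd_j]=\Phi_j^{1+\rho,\rho}(q), \tag{16}
$$

with equality when $d_j$, and hence $\omega_j$, is bounded.

**Upper bound.** Under $q=k^{-1}\sum_jQ^j$ we have $g_j\le k$, so $d_j\le k$. Since $\mathbb E_q[\omega_j]=1$, the equality case of (16) gives $M_j(q)\le\rho k^2+(1-\rho)k$.

**Lower bound.** Suppose that for each polynomial $f$ in the masked sequence of Lemma 3.6 there is a density $q$ with $\max_jM_j(q)\le r$. By (16) and Lemma 3.5, there is $\alpha\in\Delta$ such that, for all $j$,

$$
r\ge F_{1+\rho,\rho}(\alpha_j,1-\alpha_j)=\frac\rho{\alpha_j^2}+\frac{1-\rho}{\alpha_j}.
$$

Some $\alpha_j$ is at most $1/k$, so $r\ge\rho k^2+(1-\rho)k$. This exceeds $k(k+1)/2$ because $\rho>1/2$ and $k\ge2$. $\square$

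## References

[1] I. M. Sobol'. Sensitivity estimates for nonlinear mathematical models. *Mathematical Modelling and Computational Experiments* 1, 1993.

[2] K. Doksum and A. Samarov. Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression. *Annals of Statistics* 23, 1995.

[3] S. Da Veiga and F. Gamboa. Efficient estimation of sensitivity indices. *Journal of Nonparametric Statistics* 25, 2013.

[4] F. Gamboa, P. Gremaud, T. Klein and A. Lagnoux. Global sensitivity analysis: a novel generation of mighty estimators based on rank statistics. *Bernoulli* 28, 2022.

[5] H. Boucharif, J. Morio and P. Rochet. Importance sampling for Sobol' indices estimation. arXiv:2507.05958, version of March 2026.

[6] A. Owen and Y. Zhou. Safe and effective importance sampling. *Journal of the American Statistical Association* 95, 2000.

[7] J. Demange-Chryst, F. Bachoc and J. Morio. Efficient estimation of multiple expectations with the same sample by adaptive importance sampling and control variates. arXiv:2212.00568, 2022.

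[8] J. Beh and J. Morio. Optimal importance sampling densities for estimating several expectations at once. arXiv:2611.20831, 2026.

[9] J. Demange-Chryst and H. Boucharif. Variance-reduced estimation of global sensitivity indices from a common input-output sample using importance sampling and control variates. arXiv:2612.24598, 2026.

[10] T. S. Ferguson. Who solved the secretary problem? *Statistical Science* 4, 1989.

[11] N. Gravin, E. Sun and Z. G. Tang. Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418, 2022.

[12] M. Ito, A. Saito and T. Nishizeki. Secret sharing scheme realizing general access structure. *Proceedings of IEEE Globecom*, 1987.
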